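# BREAKDOWNS AND RESIDUAL HISTORIES OF THE PRECONDITIONED GCR METHOD FOR PRESCRIBED SINGULAR VALUES OF THE PRECONDITIONER ERROR

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Discretization of a nonselfadjoint partial differential equation produces a linear system whose matrix is large, sparse, nonsymmetric and often indefinite. Such a system is usually solved by a Krylov subspace method with a preconditioner. It is then important to know what the accuracy of the preconditioner guarantees about the iteration.

The Generalized Conjugate Residual (GCR) method [4] and the Generalized Minimum Residual (GMRES) method [12] minimize the same residual norm. They differ when a step fails to reduce this norm: GMRES continues, whereas GCR breaks down. We consider $Ax=b$, where $A$ is a real nonsingular matrix of order $n\ge2$, with a fixed real nonsingular right preconditioner $M=A-E$. Arithmetic is exact, and $\|\cdot\|$ is the 2-norm. Put

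$$B=AM^{-1},\qquad F=EA^{-1}=I-B^{-1}.$$

Let $\sigma_1\ge\cdots\ge\sigma_n$ be the singular values of $F$, and let $\pi_k=\sigma_1\cdots\sigma_k$. We write $\langle\cdots\rangle$ for a span and $K_j=\langle r_0,Br_0,\ldots,B^{j-1}r_0\rangle$, where $r_0\neq0$ is the initial residual and $K_0=\{0\}$. If the minimal residuals $r_j$ first vanish at step $d$, the factors

$$s_j=\|r_j\|/\|r_{j-1}\|\in(0,1],\qquad 1\le j\le d-1,$$

form the *history* of the iteration. Step $j$ is *stagnant* if $s_j=1$. For a set $J$ of steps, $s_J$ denotes $\prod_{j\in J}s_j$.

Yun [17, Theorem 2.9] proved that the preconditioned GCR does not break down if $\sigma_1\le\frac12$. More is known. Breakdown is excluded for every $r_0$ exactly when the symmetric part of $B$ is definite; see [4] and [1, Proposition 3.1]. Related conditions for variable preconditioners are given in [6, 14], and conditions which exclude several consecutive stagnant steps in [13]. The result closest to ours is due to Blechta [1, Lemma 4.3], who refined an estimate of Moret [11] to

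$$\|r_k\|\le\pi_k\|r_0\|. \tag{1.1}$$

In the opposite direction, Greenbaum, Pták and Strakoš [5] showed that the eigenvalues of $B$ do not restrict the history. Matalon and Spillane [10] showed that the curves for left and right preconditioning can be prescribed simultaneously. To our knowledge, the histories compatible with given singular values of $F$ have not been determined.

Our aim is to determine all of them. For any given $A$, $r_0$ and $d\le n$, we prove that a history occurs for some $M$ with the prescribed singular values of $EA^{-1}$ if and only if the following two conditions hold.

**(A)** $s_J\le\pi_{|J|}$ for every nonempty $J\subset\{1,\ldots,d-1\}$.

**(B)** If $s_j=1$, then every nonempty $J\subset\{1,\ldots,d-1\}$ with $s_J=\pi_{|J|}$ contains $j-1$, $j$ and $j+1$.

It follows that the largest possible number of stagnant steps in a whole unrestarted run, consecutive or not, is exactly the number of $k\le n-1$ with $\pi_k>1$. Yun's theorem lies within the case where this number is zero. The necessity of (A) is a short extension of Blechta's proof of (1.1). The main new points are condition (B) and the sufficiency of the two conditions. The preconditioner that we construct depends on $r_0$ and is not claimed to be sparse.

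In Section 2 we describe a GCR algorithm which repairs each breakdown, and we prove that (A) and (B) are necessary. In Section 3 we construct the preconditioners and obtain the main theorem. In Section 4 we deduce the exact number of breakdowns, the exact condition on the singular values that guarantees convergence of the restarted methods, and optimal residual bounds.

## 2. Preconditioned GCR with stagnant steps

The following algorithm is the preconditioned GCR of [17], except for the second alternative in step 5. That alternative uses the direction of ORTHODIR [16], which is also the direction of Yun's GMORTH. Switching between the two kinds of direction appears in [9].

ALGORITHM 1: Preconditioned GCR with repair

1. Choose $x_0$, and set $r_0=b-Ax_0$ and $z=r_0$.

   **For** $j=1,2,\ldots$ **do:**
2. $p=M^{-1}z$ and $\hat p=p-\sum_{i<j}(Ap,w_i)p_i$
3. $p_j=\hat p/\|A\hat p\|$ and $w_j=Ap_j$
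4. $\alpha_j=(r_{j-1},w_j)$, $x_j=x_{j-1}+\alpha_jp_j$, $r_j=r_{j-1}-\alpha_jw_j$. If $r_j=0$, then stop.
5. If $\alpha_j\ne0$, set $z=r_j$. Otherwise set $z=w_j$ (a *repair*).

Let $d$ be the least index with $K_{d+1}=K_d$. For $1\le j\le d$, the algorithm is well defined and satisfies:

(2.a) $w_1,\ldots,w_j$ is an orthonormal basis of $BK_j$;

(2.b) $r_j$ is the component of $r_0$ orthogonal to $BK_j$;

(2.c) $r_j\ne0$ for $j<d$, and $r_d=0$.

Indeed, suppose that $z\in K_j\setminus K_{j-1}$ at the start of step $j$. Then $Bz\in BK_j\setminus BK_{j-1}$, which gives (2.a) and (2.b). If $j<d$, then $w_j\in K_{j+1}\setminus K_j$ and $r_{j-1}\in K_j$, so the next $z$ lies in $K_{j+1}\setminus K_j$. Relation (2.c) holds since $r_0\notin BK_j$ for $j<d$, while $BK_d=K_d$.

Thus the residuals are those of right preconditioned GMRES. Step $j$ is stagnant exactly when $\alpha_j=0$. The choice $z=r_j\in K_j$ would then give $\hat p=0$, which is the breakdown of [17, Theorem 2.5]. Hence the number of stagnant steps is the number of breakdowns that must be repaired.

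Given a history, put $c_j=(1-s_j^2)^{1/2}$ for $1\le j<d$, and $c_0=c_d=1$. The next lemma records the standard relation between bases of $K_j$ and $BK_j$; see [2, 3].

LEMMA 2.1. *Let $s_1,\ldots,s_{d-1}\in(0,1]$, and let $v_1,\ldots,v_d$ be orthonormal. Define $u_0=v_1$ and*

$$w_j=c_ju_{j-1}+s_jv_{j+1},\quad u_j=s_ju_{j-1}-c_jv_{j+1}\quad(1\le j<d),\qquad w_d=u_{d-1}. \tag{2.1}$$

*For $j<d$, the vectors $w_1,\ldots,w_j,u_j$ form an orthonormal basis of $\langle v_1,\ldots,v_{j+1}\rangle$, and the component of $v_1$ orthogonal to $w_1,\ldots,w_j$ is $s_1\cdots s_ju_j$. The matrix $Q$ with entries $q_{ij}=(w_j,v_i)$ depends only on the $s_j$. It is orthogonal and upper Hessenberg, with*

$$q_{j+1,j}=s_j,\qquad |q_{jj}|=c_{j-1}c_j. \tag{2.2}$$

*Up to signs, the vectors $w_j$ of Algorithm 1 arise in this way from its history and from orthonormal vectors with $\langle v_1,\ldots,v_j\rangle=K_j$.*

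*Proof.* Each step of (2.1) is an orthogonal transformation of the pair $u_{j-1},v_{j+1}$, with inverse

$$u_{j-1}=c_jw_j+s_ju_j,\qquad v_{j+1}=s_jw_j-c_ju_j. \tag{2.3}$$

The assertions about the bases and about $v_1$ follow by induction. Also $(w_j,v_j)=c_j(u_{j-1},v_j)=\pm c_jc_{j-1}$, which gives the assertions about $Q$.

In Algorithm 1, choose the signs so that $\alpha_j\ge0$, and put $u_j=r_j/\|r_j\|$ and $v_1=u_0$. Step 4 gives the first equation of (2.3), and $r_d=0$ gives $w_d=u_{d-1}$. Define $v_{j+1}$ by the second equation. It is a unit vector in $K_{j+1}=\langle w_1,\ldots,w_j,u_j\rangle$, orthogonal to $K_j=\langle w_1,\ldots,w_{j-1},u_{j-1}\rangle$. ∎

A nonempty set $J$ with $s_J=\pi_{|J|}$ will be called *tight*. The triangular matrix in the next proof is the one used in [1] for $J=\{1,\ldots,k\}$, and the estimate of its determinant is of the type introduced by Weyl [15].

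THEOREM 2.2. *For every nonsingular $M$ and every $r_0\neq0$, the history satisfies* (A) *and* (B).

*Proof.* Take the vectors of Lemma 2.1. By (2.a), $B^{-1}w_j\in K_j\setminus K_{j-1}$. Since $F=I-B^{-1}$, we have

$$(Fw_j,v_i)=0\ \ (i>j+1),\qquad (Fw_j,v_{j+1})=s_j\ \ (j<d),\qquad (Fw_j,v_j)\ne q_{jj}. \tag{2.4}$$

Let $|J|=k$. Let $W_J$ and $V_J$ have the columns $w_j$ and $v_{j+1}$, respectively, for $j\in J$ in increasing order. By (2.4), $T=V_J^TFW_J$ is upper triangular with determinant $s_J>0$. Put $Y=(I-V_JV_J^T)FW_J$. By eigenvalue interlacing for $F^TF$,

$$s_J^2=\det(T^TT)\le\det(T^TT+Y^TY)=\det(W_J^TF^TFW_J)\le\pi_k^2.$$

This proves (A).

Suppose that $J$ is tight. Since $T^TT$ is positive definite, equality above forces $Y=0$. The same argument applies to $T^T=W_J^TF^TV_J$. Therefore, for $j\in J$,

$$Fw_j\in\langle v_{l+1}:l\in J\rangle,\qquad F^Tv_{j+1}\in\langle w_l:l\in J\rangle. \tag{2.5}$$

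Let $j\in J$ be stagnant. Then $c_j=0$, so (2.2) and (2.4) give $(Fw_j,v_j)\ne0$ and $(Fw_{j+1},v_{j+1})\ne0$. By (2.5), the first of these implies $j-1\in J$, and the second implies $j+1\in J$.

It remains to show that no stagnant step $j$ lies outside $J$. If one did, we could replace any $i\in J$ by $j$, and (A) would give $s_J/s_i\le\pi_k=s_J$. Thus all steps in $J$ would be stagnant. The preceding paragraph, applied to the least element of $J$, then gives a contradiction. ∎

The following example shows that $EA^{-1}$ cannot be replaced by $EM^{-1}$.

EXAMPLE 2.3. Let $Z$ be the cyclic shift, with $Ze_j=e_{j+1}$ for $j<n$ and $Ze_n=e_1$. Let $B=I-e_1e_1^T+\epsilon Z$, where $\epsilon>0$, so that $|\det B|=\epsilon^n$. The matrix $EM^{-1}=B-I$ has largest singular value at most $1+\epsilon$, and all its other singular values are at most $\epsilon$. For $r_0=e_1$ we have $K_j=\langle e_1,\ldots,e_j\rangle$, and $BK_{n-1}$ is orthogonal to $r_0$. Hence the first $n-1$ steps are all stagnant, however small $\epsilon$ is.

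## 3. Preconditioners with a prescribed history

By (2.4), we need a matrix of Hessenberg type with given singular values and given subdiagonal. For $M$ to be nonsingular, certain diagonal entries must also be nonzero. Horn [7] constructed triangular matrices with given diagonal and singular values. The first step of the next proof is the two-dimensional reduction used for that purpose in [8]. The remaining steps produce the nonzero entries.

LEMMA 3.1. *Let $G$ be a linear map between Euclidean spaces of dimension $N$, with singular values $\tau_1\ge\cdots\ge\tau_N$, and let $g\ne0$ be a vector in its domain. Let $1\le m\le N-1$, and suppose that $t_1,\ldots,t_m>0$ satisfy*

$$\tau_{N-k+1}\cdots\tau_N<t_J<\tau_1\cdots\tau_k,\qquad k=|J|, \tag{3.1}$$

*for every nonempty $J\subset\{1,\ldots,m\}$, where $t_J=\prod_{j\in J}t_j$. Then there are orthonormal $x_1,\ldots,x_{m+1}$ and orthonormal $y_1,\ldots,y_m$ such that $(x_1,g)\ne0$ and*

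$$Gx_j\in\langle y_1,\ldots,y_j\rangle,\qquad (Gx_j,y_j)=t_j,\qquad (Gx_{j+1},y_j)\ne0\qquad(1\le j\le m).$$

*If $\tau_N=0$, we may also require $Gx_{m+1}\in\langle y_1,\ldots,y_m\rangle$.*

*Proof.* We use induction on $m$, and we may assume $G=\operatorname{diag}(\tau_1,\ldots,\tau_N)$. For a unit vector $x$ with $\|Gx\|=t_1$, put $y=Gx/t_1$ and define

$$G_x:x^\perp\to y^\perp,\qquad G_x\xi=G\xi-(G\xi,y)y.$$

Call $x$ *admissible* if $t_2,\ldots,t_m$ satisfy (3.1) with respect to the $N-1$ singular values of $G_x$. This requirement is void when $m=1$.

First we find an admissible vector. Since $\tau_N<t_1<\tau_1$, there is an $i$ with $\tau_i\ge t_1>\tau_{i+1}$. Choose a unit vector $x\in\langle e_i,e_{i+1}\rangle$ with $\|Gx\|=t_1$. Comparing determinants on this plane, we see that the singular values of $G_x$ are obtained by replacing the pair $\tau_i,\tau_{i+1}$ with the single number

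$$\tau_i\tau_{i+1}/t_1\in[\tau_{i+1},\tau_i].$$

The product of the $k$ largest of them is either $\tau_1\cdots\tau_k$ or $\tau_1\cdots\tau_{k+1}/t_1$. The product of the $k$ smallest is either $\tau_{N-k+1}\cdots\tau_N$ or $\tau_{N-k}\cdots\tau_N/t_1$. For $J\subset\{2,\ldots,m\}$, each required inequality therefore follows from (3.1) for $J$ or for $J\cup\{1\}$. So $x$ is admissible.

Next we perturb $x$. The singular values of $G_x$ depend continuously on $x$, so admissibility is an open condition. It is also preserved by changing signs of coordinates, since $G_{Dx}=DG_xD$ for every diagonal orthogonal $D$. The squared coordinates of the unit vectors with $\|Gx\|=t_1$ form the convex set

$$\Big\{\xi\ge0:\ \sum_l\xi_l=1,\ \sum_l\tau_l^2\xi_l=t_1^2\Big\}.$$

This set contains a point with all coordinates positive, because $\tau_N<t_1<\tau_1$. Moving slightly towards that point and then choosing signs, we obtain an admissible $x_1$ which has no zero coordinate and satisfies $(x_1,g)>0$.

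Put $y_1=Gx_1/t_1$ and $z=e_N-(e_N,x_1)x_1\in x_1^\perp$. Then

$$(Gz,y_1)=(e_N,x_1)\,\frac{\tau_N^2-t_1^2}{t_1}\ne0. \tag{3.2}$$

If $\tau_N=0$, then $Gz\in\langle y_1\rangle$, so $G_{x_1}$ is singular. When $m=1$, the choice $x_2=z/\|z\|$ completes the proof.

When $m>1$, let $g'$ be the orthogonal projection of $G^Ty_1$ onto $x_1^\perp$. It is nonzero by (3.2). Apply the induction hypothesis to $G_{x_1}$, $g'$ and $t_2,\ldots,t_m$, obtaining $x_2,\ldots,x_{m+1}$ and $y_2,\ldots,y_m$. We have $(Gx_2,y_1)=(x_2,g')\ne0$. All the other assertions follow since $G\xi-G_{x_1}\xi\in\langle y_1\rangle$ for $\xi\perp x_1$. ∎

Let $0\le m\le N-1$. We say that a matrix $H$ of order $N$ has *shape* $(t_1,\ldots,t_m)$ if

$$h_{j+1,j}=t_j\ \ (j\le m),\qquad h_{ij}=0\ \ (j\le m,\ i>j+1),\qquad h_{i,m+1}=0\ \ (i>m+1).$$

LEMMA 3.2. *Let $\tau_1\ge\cdots\ge\tau_N\ge0$ and $0\le m\le N-1$. Suppose that $t_1,\ldots,t_m>0$ satisfy $t_J\le\tau_1\cdots\tau_{|J|}$ for every nonempty $J$. Then there is a real matrix $H$ of shape $(t_1,\ldots,t_m)$ with singular values $\tau_1,\ldots,\tau_N$. If $m\ge1$ and all the inequalities are strict, we may require $h_{jj}\ne0$ for $1\le j\le m+1$.*

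*Proof.* Let $\Sigma=\operatorname{diag}(\tau_1,\ldots,\tau_N)$. For $m=0$, take $H=\Sigma$.

Suppose that $m\ge1$ and that the inequalities are strict. For a unit vector $y_0$, the matrix $G=(I-y_0y_0^T)\Sigma$ is singular. For $y_0=e_N$, its singular values are $\tau_1,\ldots,\tau_{N-1},0$. Hence we can choose $y_0$ near $e_N$, with nonzero first coordinate, so that (3.1) holds for the singular values of $G$. Since $\tau_1>0$, the vector $g=\Sigma y_0$ is nonzero.

Apply Lemma 3.1, including its last assertion. The vectors $y_1,\ldots,y_m$ lie in the range of $G$, so they are orthogonal to $y_0$. Complete the two families to orthogonal matrices

$$X=[x_1,\ldots,x_{m+1},\ldots],\qquad Y=[y_0,\ldots,y_m,\ldots].$$

Since $\Sigma x_j=Gx_j+(x_j,g)y_0$, the matrix $H=Y^T\Sigma X$ has the required shape. Moreover, $h_{11}=(x_1,g)\ne0$ and $h_{j+1,j+1}=(Gx_{j+1},y_j)\ne0$ for $j\le m$.

If some inequalities are not strict, apply this construction to the numbers $(1-\epsilon)t_j$. The resulting matrices all have norm $\tau_1$, and any limit point as $\epsilon\downarrow0$ has the required shape and singular values. ∎

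LEMMA 3.3. *Let $\sigma_1\ge\cdots\ge\sigma_n\ge0$ and $1\le d\le n$. Suppose that $s_1,\ldots,s_{d-1}\in(0,1]$ satisfy* (A) *and* (B). *Then there is a real matrix $H$ of shape $(s_1,\ldots,s_{d-1})$ with singular values $\sigma_1,\ldots,\sigma_n$ such that*

$$h_{jj}\ne0\quad\text{whenever }1\le j\le d\text{ and }c_{j-1}c_j=0. \tag{3.3}$$

*Proof.* If there is no stagnant step, or no tight set, Lemma 3.2 applies directly. Otherwise, let $J=\{j_1<\cdots<j_k\}$ be a tight set of least cardinality. By (B), $k\ge3$.

For a nonempty proper subset $L$ of $J$, neither $L$ nor $J\setminus L$ is tight. Since $s_Ls_{J\setminus L}=\pi_k>0$, this gives

$$\pi_k/\pi_{k-|L|}<s_L<\pi_{|L|}.$$

Thus Lemma 3.1 applies to $G=\operatorname{diag}(\sigma_1,\ldots,\sigma_k)$ and $s_{j_1},\ldots,s_{j_{k-1}}$, with any $g\ne0$. Complete $y_1,\ldots,y_{k-1}$ by a vector $y_k$. The matrix $T$ with entries $T_{ab}=(Gx_b,y_a)$ is upper triangular, has singular values $\sigma_1,\ldots,\sigma_k$, and has no zero on its first superdiagonal. Since $|\det T|=\pi_k=s_J$, a suitable sign of $y_k$ makes its diagonal $s_{j_1},\ldots,s_{j_k}$.

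Let $J'=\{1,\ldots,d-1\}\setminus J$. For nonempty $L\subset J'$, condition (A) for $J\cup L$ gives

$$s_L\le\sigma_{k+1}\cdots\sigma_{k+|L|}.$$

By Lemma 3.2, there is a matrix $H'$ of order $n-k$ and shape $(s_j)_{j\in J'}$ with singular values $\sigma_{k+1},\ldots,\sigma_n$.

Form $H$ by placing $T$ in the rows $j_1+1,\ldots,j_k+1$ and the columns $j_1,\ldots,j_k$. Place $H'$ in the remaining rows and columns, in their natural order, and put zeros elsewhere. Up to permutations of rows and columns, $H=T\oplus H'$, so its singular values are correct. The rows occupied by $H'$ are row $1$, then the rows $j+1$ with $j\in J'$, then the rows after $d$. Its columns are those in $J'$, followed by $d,\ldots,n$. Hence $H$ has shape $(s_1,\ldots,s_{d-1})$.

Finally, if $c_{j-1}c_j=0$, then step $j-1$ or step $j$ is stagnant. In either case (B) puts both $j-1$ and $j$ in $J$. So $h_{jj}$ is an entry of the first superdiagonal of $T$, and (3.3) holds. ∎

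We can now prove the main result.

THEOREM 3.4. *Let $A$ be a real nonsingular matrix of order $n$, and let $r_0\ne0$. Let $\sigma_1\ge\cdots\ge\sigma_n\ge0$, $1\le d\le n$ and $s_1,\ldots,s_{d-1}\in(0,1]$. The following statements are equivalent.*

1. *There is a real nonsingular $M=A-E$ such that $EA^{-1}$ has singular values $\sigma_1,\ldots,\sigma_n$, and Algorithm 1 terminates at step $d$ with history $s_1,\ldots,s_{d-1}$.*
2. *Conditions* (A) *and* (B) *hold.*

*Proof.* Theorem 2.2 shows that the first statement implies the second. For the converse, take $Q$ from Lemma 2.1 and $H$ from Lemma 3.3.

For $j=1,\ldots,d$ in turn, whenever $h_{jj}q_{jj}>0$, change the sign of column $j$ of $H$ and, if $j<d$, of row $j+1$. This preserves the shape, the singular values and the earlier diagonal entries. At the end $h_{jj}q_{jj}\le0$ for all $j\le d$. By (2.2) and (3.3), $h_{jj}$ and $q_{jj}$ are never both zero. Hence $h_{jj}\ne q_{jj}$.

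The last $n-d$ rows of $H$ vanish in the first $d$ columns. By orthogonal transformations of the last $n-d$ rows and of the last $n-d$ columns, we may therefore make the trailing block diagonal with nonpositive entries, without changing the first $d$ columns. Then

$$R=(Q\oplus I_{n-d})-H$$

is upper triangular and nonsingular.

Let $V=[v_1,\ldots,v_n]$ be orthogonal with $v_1=r_0/\|r_0\|$, and let $W=V(Q\oplus I_{n-d})$. The first $d$ columns of $W$ are the vectors $w_j$ of (2.1). Define

$$M=VRW^TA.$$

This matrix is nonsingular, and

$$EA^{-1}=I-VRW^T=V\big((Q\oplus I_{n-d})-R\big)W^T=VHW^T$$

has the prescribed singular values.

The matrix $B=WR^{-1}V^T$ maps $\langle v_1,\ldots,v_j\rangle$ onto $\langle w_1,\ldots,w_j\rangle$. By Lemma 2.1 and the positivity of the $s_j$,

$$\langle v_1,w_1,\ldots,w_j\rangle=\langle v_1,\ldots,v_{j+1}\rangle\qquad(j<d).$$

By induction, $K_j=\langle v_1,\ldots,v_j\rangle$ and $BK_j=\langle w_1,\ldots,w_j\rangle$ for $j\le d$. In particular, $BK_d=K_d$. Relation (2.b) and Lemma 2.1 now give $\|r_j\|=s_1\cdots s_j\|r_0\|$ for $j<d$, and $r_d=0$. ∎

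If there is no stagnant step, (B) is void. Thus the histories of the unmodified GCR which end without breakdown are exactly the sequences in $(0,1)$ of length at most $n-1$ that satisfy (A). In particular, any reordering of such a history is again possible.

## 4. Breakdown counts and restarted algorithms

Fix $A$ and $\sigma_1\ge\cdots\ge\sigma_n\ge0$. Let $\mathcal M$ be the set of nonsingular $M$ for which $EA^{-1}$ has these singular values. Define

$$\kappa=\#\{k:1\le k\le n-1,\ \pi_k>1\}.$$

Since $\pi_k^{1/k}$ is nonincreasing, the indices counted here are $1,\ldots,\kappa$.

THEOREM 4.1. *For every $M\in\mathcal M$ and every $r_0\neq0$, Algorithm 1 makes at most $\kappa$ repairs. For every $r_0\neq0$, some $M\in\mathcal M$ makes steps $1,\ldots,\kappa$ stagnant. If $\sigma_{n-1}>0$, then a set $S\subset\{1,\ldots,n-1\}$ is the set of stagnant steps for some $M\in\mathcal M$ if and only if $|S|\le\kappa$.*

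*Proof.* Let $J$ be the set of stagnant steps, and suppose that $k=|J|\ge1$. By (A), $\pi_k\ge1$. If $\pi_k=1$, then $J$ is tight, and (B) fails for its least element. Hence $\pi_k>1$, and $k\le\kappa$.

For $d=\kappa+1$ and $s_1=\cdots=s_\kappa=1$, all inequalities in (A) are strict, so Theorem 3.4 gives the second assertion.

Finally, let $\sigma_{n-1}>0$ and $|S|\le\kappa$. Take $d=n$, with $s_j=1$ for $j\in S$ and $s_j=\epsilon$ otherwise, where $0<\epsilon<\min\{1,\pi_1,\ldots,\pi_{n-1}\}$. Again all inequalities in (A) are strict. ∎

The case $\kappa=0$ replaces the constant $\frac12$ in Yun's theorem by $1$, provided that $M$ is nonsingular, and no larger constant is valid. The history is unchanged when $M$ is multiplied by $t\ne0$, so the bound may also be applied to $I-tB^{-1}$. The inequality $\|I-tB^{-1}\|\le1$ holds for some $t\ne0$ exactly when the symmetric part of $B$ is definite. Thus $\kappa=0$ corresponds to the classical criterion, and the cases $\kappa\ge1$ extend it to indefinite $B$.

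EXAMPLE 4.2. Let $n\ge3$ and $EA^{-1}=(2)\oplus G$, where $\|G\|\le\frac12$. Then $B=(-1)\oplus(I-G)^{-1}$ is indefinite, so neither Yun's theorem nor the classical criterion applies. Since $\pi_1=2$ and $\pi_2\le1$, there is at most one breakdown to repair in the whole run, whatever $n$, $G$ and $r_0$ are.

Next consider the algorithms GMRES($k$) and GMORTH($k$) of [12, 17], with right preconditioning. Both restart after $k$ steps, and within a cycle both have the residuals (2.b).

THEOREM 4.3. *Let $1\le k\le n-1$. GMRES($k$) and GMORTH($k$) converge for every $M\in\mathcal M$ and every $r_0$ if and only if $\pi_k\le1$. In that case the convergence is at least linear for each $M$.*

*Proof.* If $\pi_k>1$, Theorem 4.1 gives an $M$ for which the first cycle leaves $r_0$ unchanged. Every later cycle is then the same.

If $\pi_k\le1$, then $\kappa<k$, so every cycle strictly reduces a nonzero residual. The reduction factor for a unit residual $r$ is

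$$\varphi(r)=\min\{\|p(B)r\|:\deg p\le k,\ p(0)=1\}.$$

As an infimum of continuous functions, $\varphi$ is upper semicontinuous. It therefore attains its maximum on the unit sphere, and this maximum is less than $1$. ∎

The first part of the next theorem shows that one preconditioner can approach (1.1), truncated at $1$, at all steps at once. The second part gives the best bound on the next step when the earlier steps have been observed. We put $s_\emptyset=1$.

THEOREM 4.4. *Let $r_0\neq0$, and put $r_k=0$ after termination.*

1. *For every $\epsilon\in(0,1)$ there is an $M\in\mathcal M$ such that*
$$\|r_k\|\ge(1-\epsilon)\min\{1,\pi_k\}\,\|r_0\|\qquad(1\le k\le n-1).$$
2. *Let $1\le l\le n-2$, and let $s_1,\ldots,s_l\in(0,1]$ satisfy the inequalities* (A) *strictly. Over all $M\in\mathcal M$ whose history begins with these numbers,*
$$\sup\frac{\|r_{l+1}\|}{\|r_l\|}=\min\Big\{1,\ \min_{L\subset\{1,\ldots,l\}}\frac{\pi_{|L|+1}}{s_L}\Big\}.$$

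*Proof.* Put $m_0=1$ and $m_k=\min\{1,\pi_k\}$. Let $d-1$ be the number of $k\le n-1$ with $\pi_k>0$. The sequence $\log m_k$, $0\le k<d$, is concave, being the minimum of two concave sequences. So the ratios $m_j/m_{j-1}$ are nonincreasing and at most $1$. The numbers

$$s_j=(1-\epsilon)^{1/n}\,m_j/m_{j-1}\qquad(1\le j<d)$$

therefore lie in $(0,1)$ and satisfy $s_J\le m_{|J|}\le\pi_{|J|}$. Theorem 3.4 gives the first part.

In the second part, the upper bound follows from (A) for the sets $L\cup\{l+1\}$. If the right side is positive, any smaller positive value of $s_{l+1}$ keeps all inequalities strict, so it occurs with $d=l+2$. If the right side is zero, apply Theorem 3.4 with $d=l+1$. ∎

EXAMPLE 4.5. Let $n=d=4$, with singular values $2,\frac14,\frac14,\frac14$. Then $(\pi_1,\pi_2,\pi_3)=(2,\frac12,\frac18)$ and $\kappa=1$. Each sequence in Table 1 satisfies (1.1), and even the corresponding inequality for every block of consecutive steps. Theorem 3.4 shows that only two of them can occur.

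**Table 1.** Histories for the singular values $2,\frac14,\frac14,\frac14$

| $(s_1,s_2,s_3)$ | Occurs | Reason |
|---|---|---|
| $(1,\ 3/8,\ 1/4)$ | yes | all inequalities in (A) are strict |
| $(3/8,\ 1,\ 1/3)$ | yes | the only tight set is $\{1,2,3\}$, and (B) holds |
| $(1,\ 3/8,\ 1/3)$ | no | $\{1,2,3\}$ is tight, and (B) fails for $j=1$ |
| $(3/4,\ 1/8,\ 3/4)$ | no | (A) fails for $J=\{1,3\}$ |
| $(1,\ 1/16,\ 1)$ | no | there are two stagnant steps, but $\kappa=1$ |
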